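# Asymptotically Exact Laplacian Smoothing on Locally Sampled Subgraphs of High-Degree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sadhanala, Wang and Tibshirani proposed running Laplacian smoothing on a subgraph in which every node samples $k$ of its edges. We show that a fixed $k\ge2$ gives an asymptotically exact fit once the tuning parameter $\lambda$ is multiplied by $k/(k-1)$. For an unweighted graph on $n$ nodes, we require nearly equal degrees at adjacent nodes, and a minimum degree $d$ that is at least polylogarithmic and much larger than $n^{1/(2k-1)}$. The result holds on every such graph for $\mathrm{polylog}(n)/d\le\lambda\le1/\mathrm{polylog}(n)$. It holds for all larger $\lambda$ if the effective resistance of each edge is close to the sum of the reciprocal degrees of its ends. The two smoothing matrices then differ by $o(1)$ in operator norm. The ratio of the two risks tends to one, provided the usual bias bound and a high-frequency noise term are at most of the order of the risk. A second local sampler runs in linear time and keeps $(1+o(1))n$ edges. It has the same guarantees over the same ranges of $\lambda$, and needs only a polylogarithmic minimum degree.

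## 1 INTRODUCTION

Let $G=(V,E,w)$ be a connected weighted graph without loops, with $n\ge 3$ nodes, $m$ edges and Laplacian $L$. Write $W_u=\sum_vw_{uv}$, $W_{\min}=\min_uW_u$ and $D=\mathrm{diag}(W_u)$. For a convex loss $f$ and a sparse graph $\tilde G$ on $V$ with Laplacian $\tilde L$, we compare

$$\hat\beta\in\arg\min_\beta\ f(\beta)+\lambda\beta^TL\beta,\qquad \hat\theta\in\arg\min_\theta\ f(\theta)+\lambda'\theta^T\tilde L\theta.\tag{1}$$

Under the Gaussian loss $f(\beta)=\|y-\beta\|_2^2$, the solutions are $\hat\beta=Sy$ and $\hat\theta=\tilde Sy$, where

$$S=(I+\lambda L)^{-1},\qquad \tilde S=(I+\lambda'\tilde L)^{-1}.$$

### 1.1 Computational Considerations

Sadhanala, Wang and Tibshirani [14] bounded $\|\hat\theta-\hat\beta\|_2$ when $\tilde G$ is a spectral sparsifier of $G$. They also introduced the much cheaper **kN sparsifier**. Each node $u$ with more than $k$ neighbors makes $k$ independent draws, choosing $v$ with probability $P_{uv}=w_{uv}/W_u$. Each draw adds weight $W_u/(2k)$ to the edge $(u,v)$. The result has at most $kn$ edges and satisfies $\mathbb E\tilde L=L$. In this paper every node has more than $k$ neighbors.

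### 1.2 What Does Local Sampling Cost?

In the experiments of [14], the best error attained after kN sampling matched that of the full graph. Their theory for this sampler controls one quadratic form at a time, under a smoothness condition on the vector. Their Remark 8 asks for a theory without that condition, and suggests that the explanation lies in effective resistances being close to $1/W_u+1/W_v$.

Spectral similarity cannot explain an asymptotically exact match at fixed $k$, since no graph of bounded average degree is $(1+o(1))$ spectrally similar to the complete graph [3]. We prove such a match by a different mechanism. On low frequencies, the inverse of $\tilde L$ concentrates around the inverse of $(1-1/k)L$. To first order, sampling only rescales the tuning parameter.

### 1.3 Two Illustrative Examples

Let $G$ be any unweighted $d$-regular graph with $d\ge n^{2/3}$, and let $n^{-1/7}\le\lambda\le n^{-1/100}$. Draw two neighbors per node and set $\lambda'=2\lambda$. If $y$ has mean $\beta^*$ and covariance $\sigma^2I$, then Theorems 1 and 3 give

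$$\|\hat\theta-\hat\beta\|_2^2=o_{\mathbb P}\big(\lambda\beta^{*T}L\beta^*+\sigma^2\,\mathrm{tr}\,S^2\big).$$

The quantity in parentheses is the standard upper bound on the risk of $\hat\beta$ [9]. No geometry, expansion or smoothness is assumed. The choice $\lambda'=\lambda$, which unbiasedness suggests, instead reproduces the full fit at $\lambda/2$.

Next let $G$ consist of two cliques of size $d$ joined by one edge. The sampler misses this edge with probability $1-O(k/d)$. For $\lambda\gg d$ the full estimator pools the cliques, while the sparse one cannot. Some condition on $G$ is therefore needed at large $\lambda$.

### 1.4 Summary of Results

Our results assume that degrees are large, that $\lambda W_{\min}$ is large, and that a resistance condition holds. The last assumption is automatic when $\lambda\max_ew_e\le1/\mathrm{polylog}(n)$.

- If adjacent degrees are nearly equal and large enough to rule out tiny sampled components, then the kN sparsifier with $\lambda'=\lambda k/(k-1)$ reproduces $S$ with vanishing error (Theorem 1).
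- For arbitrarily unequal degrees, a new local sampler does the same with $(1+o(1))n$ edges (Theorem 2).
- Both samplers preserve the Gaussian risk to first order, under an explicit condition on bias and high-frequency noise (Theorem 3).
- If the resistance condition holds for ordinary effective resistances, one sampled graph serves all large $\lambda$ and all smooth convex losses at once (Theorem 4).

## 2 THE kN SPARSIFIER

### 2.1 Review: Related Work

Sampling by effective resistances gives a $(1+\epsilon)$ spectral sparsifier with $O(n\log n/\epsilon^2)$ edges [15], and $O(n/\epsilon^2)$ edges are achievable [3]. Together with the resistance estimates of [17], this justifies kN sampling on suitable graphs for $k$ of order $\log n/\epsilon^2$. Ridge spectral sparsifiers [6] replace $n$ by an effective dimension. At ridge $1/\lambda$ this dimension is $n-\mathrm{tr}\,S$, which is $(1-o(1))n$ in our regime. The methods of [4, 11] preserve the Laplacian pseudoinverse directly, but rely on global electrical computations. For constant $k$, the connectivity of neighbor sampling is studied in [5, 7]; see [10] for logarithmic $k$.

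The factor $k/(k-1)$ is the inversion-bias correction for a Gaussian sketch with $kn$ rows in dimension $n$. Dereziński et al. [8] extend that correction to certain sparse sketches, and show that row sampling need not have small inversion bias. Here each row is a single edge, and the factor arises from the speed of a random walk on a random tree.

### 2.2 A Low-Frequency Spectral Property

Let $p=\max_{u,v}P_{uv}$, and define

$$R^\lambda_{uv}=(e_u-e_v)^T(L+I/\lambda)^{-1}(e_u-e_v).$$

This is at most the effective resistance $R_{uv}$. For a small $\eta>0$ we use the following assumptions.

- **(A1)** $p\le\eta$.
- **(A2)** $\lambda W_{\min}\ge1/\eta$.
- **(A3)** $R^\lambda_{uv}\le(1+\eta)(1/W_u+1/W_v)$ for every edge.
- **(A4)** $W_u\le(1+\eta)W_v$ whenever $u$ and $v$ are adjacent.

**Lemma 1.** *On every graph, (A3) holds whenever $\lambda\max_ew_e\le\eta$.*

**Definition.** A random graph $\tilde G$, with tuning parameter $\lambda'$, is an *$(\epsilon,T)$ surrogate* on an event $\Omega$ if the following two bounds hold:

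$$|x^T(\tilde S-S)x|\le\epsilon\,x^T\big(S+T(\lambda D)^{-1}\big)x\quad\text{on }\Omega,\text{ for all }x,\tag{2}$$

$$\mathbb E\big[\|(\tilde S-S)\beta\|_2^2\,1_\Omega\big]\le\epsilon^2\lambda\beta^TL\beta\quad\text{for each fixed }\beta.\tag{3}$$

Throughout, $\epsilon\in(0,1/2)$ and $\ell=\lceil C_0\epsilon^{-2}\log n\rceil$, where $C_0$ is a sufficiently large universal constant.

**Theorem 1.** *Let $T=\ell^{60}$ and assume (A1)–(A4) with $\eta=T^{-40}$. Let $2\le k\le\ell$, and suppose that $q:=n(C_0p)^{2k-1}\le\epsilon^2$. Then the kN sparsifier with*

$$\lambda'=\frac{k}{k-1}\,\lambda$$

*is an $(\epsilon,T)$ surrogate on an event of probability at least $1-q-1/n$.*

All proofs are in the supplement.

**Remark 1.** By (A2), the bound (2) implies $\|\tilde S-S\|_{\rm op}\le2\epsilon$. The accuracy may tend to zero while $k$ stays fixed. For $\epsilon=1/\log n$, both $T$ and $1/\eta$ are polylogarithmic.

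**Remark 2.** The exponent $2k-1$ is sharp. Fix $k$ and let $G$ be unweighted and $d$-regular, with $d\to\infty$. A given edge forms a two-node component of $\tilde G$ with probability of order $d^{-2k}$. These events are incompatible for overlapping edges. For disjoint edges, their joint probability is at most $1+o(1)$ times the product. By Chebyshev's inequality, such a component exists with probability tending to one if $n/d^{2k-1}\to\infty$. Its indicator is fixed by $\tilde S$, whereas $S_{uu}\le2\eta$ by (5) below. Hence $\|\tilde S-S\|_{\rm op}\ge1-4\eta$ for every $\lambda'$.

**Remark 3.** The resistance approximation invoked in [14], with relative error $\eta$, gives (A3) for all $\lambda$. It places no restriction on the large-scale shape of the graph. For example, take any connected cubic graph, replace each node by $b$ copies, and replace each edge by a complete bipartite graph. Splitting $e_u-e_v$ into its group means and the remainder gives $R_{uv}\le2/(3b)+1/b^2$. So (A3) holds once $b\ge2/\eta$.

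## 3 AN ALTERNATIVE SPARSIFIER FOR UNEQUAL DEGREES

The next sampler removes (A4) and the condition on $q$. It attaches nodes to randomly chosen centers, a device familiar from spanner constructions [2].

**Hub sparsifier.** Set $r=\ell^2$ and $c_u=\sum_vw_{uv}(1/W_u+1/W_v)$.

1. Make each node a *hub* independently, with probability $\pi_u=\min\{1,c_u/r\}$.
2. For an edge between hubs, put $w'_{uv}=w_{uv}/(\pi_u\pi_v)$. Keep it independently with probability $\min\{1,\ell w'_{uv}(\pi_u/W_u+\pi_v/W_v)\}$. If kept, its weight is $w'_{uv}$ divided by this probability.
3. Each remaining node $u$ chooses one hub $v$ with $W_v\ge W_u/(2r)$, with probability proportional to $w_{uv}$, and attaches to it with weight $W_u$. If it has no such neighbor, it stays isolated.

This takes $O(m)$ time and does not use $\lambda$ or the data.

**Theorem 2.** *Let $T=\ell^5$ and assume (A1)–(A3) with $\eta=\ell^{-25}$. On an event of probability at least $1-1/n$, the hub sparsifier has at most $(1+\epsilon)n$ edges and, with $\lambda'=\lambda$, is an $(\epsilon,T)$ surrogate.*

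**Remark 4.** By Lemma 1, Theorem 2 applies to every connected unweighted graph of minimum degree $d$ whenever $\ell^{25}/d\le\lambda\le\ell^{-25}$.

## 4 STABILITY BOUNDS

### 4.1 Gaussian Smoothing

**Theorem 3.** *Let $\tilde G$ be an $(\epsilon,T)$ surrogate on $\Omega$. Let $y$ be independent of the sampling, with mean $\beta^*$ and covariance $\sigma^2I$. Put $h=T^2\sum_u(\lambda W_u)^{-2}$. Under the Gaussian loss,*

$$\mathbb E\big[\|\hat\theta-\hat\beta\|_2^2\,1_\Omega\big]\le2\epsilon^2\big(\lambda\beta^{*T}L\beta^*+\sigma^2\,\mathrm{tr}\,S^2+\sigma^2h\big).$$

*Suppose that, along a sequence of problems, $\epsilon\to0$, $\mathbb P(\Omega)\to1$, and $\lambda\beta^{*T}L\beta^*+\sigma^2h=O(\mathbb E\|\hat\beta-\beta^*\|_2^2)$. Then*

$$\frac{\mathbb E\big[\|\hat\theta-\beta^*\|_2^2\mid\tilde G\big]}{\mathbb E\|\hat\beta-\beta^*\|_2^2}\to1\quad\text{in probability}.$$

**Remark 5.** On a $d$-regular graph $h=T^2n/(\lambda d)^2$, while $\mathrm{tr}\,S^2\ge n/(1+2\lambda d)^2$ always holds. The condition on $h$ is thus met when the variance of $\hat\beta$ exceeds this high-frequency floor by a factor of order $T^2$.

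### 4.2 Logistic Smoothing and Other Losses

**Theorem 4.** *Take the setting of Theorem 1 or 2, omit (A2), and assume (A3) with $R_{uv}$ in place of $R^\lambda_{uv}$. Let $\rho=\lambda'/\lambda$ be as in that theorem, and put $\lambda_0=T/W_{\min}$. With the probability stated there, $\tilde G$ is connected and the following hold.*

*(a) For all $x\perp\mathbf 1$,*

$$|x^T((\rho\tilde L)^+-L^+)x|\le\epsilon\,x^T(L^++TD^{-1})x.$$

*(b) For all $\lambda\ge\lambda_0$ and all convex $f$ with 2-Lipschitz gradient, any solutions of (1) with $\lambda'=\rho\lambda$ satisfy*

$$\big\langle\nabla f(\hat\theta)-\nabla f(\hat\beta),\,\hat\theta-\hat\beta\big\rangle\le\epsilon^2\Big(4\lambda\hat\beta^TL\hat\beta+\frac{\lambda_0}{\lambda}\|\nabla f(\hat\beta)\|_2^2\Big).$$

**Remark 6.** Part (b) covers the Gaussian and logistic losses, with or without missing observations. For the logistic loss, its left side is the symmetrized Kullback–Leibler divergence between the fitted models. It is uniform over the data, so it treats noise less sharply than Theorem 3.

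## 5 DISCUSSION

Under our assumptions, a bounded number of locally sampled edges per node reproduces Laplacian smoothing to first order. For the kN sparsifier, the only correction needed is the factor $k/(k-1)$.

The exponents are large and have not been optimized. The theorems are therefore asymptotic statements, and they give no numerical guarantee at the sizes of the experiments in [14]. We have not treated light smoothing, where $\lambda W_{\min}$ is bounded, nor the unmodified kN sparsifier when adjacent degrees differ substantially.

# Supplementary Material

## A PRELIMINARIES

Constants in $O(\cdot)$ are universal and independent of $C_0$. "With high probability" (w.h.p.) means with probability $1-O(n^{-3})$. By (A1), $n\ge1/\eta$. We write $\|x\|_Q^2=x^TQx$. The notation $X\approx_sY$ means $(1-O(s))Y\preceq X\preceq(1+O(s))Y$.

### A.1 Proof of Lemma 1

Let $\mathsf W=(w_{uv})$, $D_1=D+I/\lambda$ and $K=(D_1-\mathsf W)^{-1}\preceq\lambda I$. We use a second-order expansion in the spirit of [17]:

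$$K=D_1^{-1}+D_1^{-1}\mathsf WD_1^{-1}+D_1^{-1}\mathsf WK\mathsf WD_1^{-1}.$$

Evaluate the quadratic form at $e_u-e_v$. The first term is at most $1/W_u+1/W_v$, and the second is nonpositive. The third is at most $\lambda\sum_z(P_{uz}^2+P_{vz}^2)\le\lambda\max_ew_e\,(1/W_u+1/W_v)$. ∎

### A.2 Normalization

Define

$$\mathcal L=D^{-1/2}LD^{-1/2}=I-\mathcal P,\qquad\Gamma=(\lambda D)^{-1}\preceq\eta I,\qquad A=\mathcal L+\Gamma.$$

The entries of $\mathcal P$ lie in $[0,\eta]$. With $b_{uv}=D^{-1/2}(e_u-e_v)$ and $a_{uv}=\sqrt{W_u}\,b_{uv}$,

$$\mathcal L=\sum_{(u,v)\in E}w_{uv}b_{uv}b_{uv}^T=\sum_u\mathcal L_u,\qquad\mathcal L_u=\tfrac12\sum_vP_{uv}a_{uv}a_{uv}^T.$$

Let $\Lambda=A^{-1}-2I+A=A^{-1}(I-A)^2\succeq0$. For an edge, (A1) and (A2) give $\|b_{uv}\|_A^2\le(1+2\eta)\|b_{uv}\|^2$, and (A3) gives $\|b_{uv}\|_{A^{-1}}^2\le(1+\eta)\|b_{uv}\|^2$. Therefore

$$A^{-1}\preceq2I+\Lambda,\qquad\|b_{uv}\|_\Lambda^2\le3\eta\|b_{uv}\|^2.\tag{4}$$

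Since $S$ is doubly stochastic, $(1+\lambda W_u)S_{uu}=1+\lambda\sum_vw_{uv}S_{vu}\le1+\lambda\eta W_u$. Hence

$$\Gamma_{uu}(A^{-1})_{uu}=S_{uu}\le2\eta.\tag{5}$$

Put $H=(\lambda'/\lambda)D^{-1/2}\tilde LD^{-1/2}$. For a fixed $x$ and $Q\succeq0$, let $z_Q=(Q+\Gamma)^{-1}\Gamma x$. Then (2) and (3) are equivalent to

$$|y^T((H+\Gamma)^{-1}-A^{-1})y|\le\epsilon\,y^T(A^{-1}+TI)y\quad\text{on }\Omega,\text{ for all }y,\tag{6}$$

$$\mathbb E\big[\|z_H-z_{\mathcal L}\|_\Gamma^2\,1_\Omega\big]\le\epsilon^2x^T\mathcal Lx\quad\text{for each }x.\tag{7}$$

### A.3 Concentration Tools

Let $X$ be a bounded symmetric matrix function of independent variables. Let $X^{(i)}$ result from resampling variable $i$, and put $\mathcal V=\frac12\sum_i\mathbb E'(X-X^{(i)})^2$, where $\mathbb E'$ averages over the resampling. The matrix Efron–Stein inequality [13, Theorem 4.2] states that, for integers $j\ge1$,

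$$\big(\mathbb E\,\mathrm{tr}(X-\mathbb EX)^{2j}\big)^{1/2j}\le\sqrt{4j-2}\,\big(\mathbb E\,\mathrm{tr}\,\mathcal V^j\big)^{1/2j}.$$

In dimension at most $2n$, the choice $j=\lceil\log n\rceil$ gives

$$m_X:=\big(\mathbb E\|X-\mathbb EX\|^{2j}\big)^{1/2j}=O(\sqrt{\log n})\big(\mathbb E\|\mathcal V\|^j\big)^{1/2j}.\tag{8}$$

By Markov's inequality, $\|X-\mathbb EX\|\le e^2m_X$ w.h.p. The scalar Efron–Stein inequality, applied to the coordinates of $Xy$, also gives $\mathbb E(X-\mathbb EX)^2\preceq\mathbb E\mathcal V$.

For independent matrices $0\preceq Y_i\preceq RI$ with $\sum_i\mathbb EY_i\preceq\mu I$, the matrix Bernstein inequality [16] gives, w.h.p.,

$$\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|=O\big(\sqrt{\mu R\log n}+R\log n\big).\tag{9}$$

## B PROOF OF THEOREM 1

Set

$$\omega=\frac1{2(k-1)},\qquad\rho=2k\omega,\qquad t=\frac1T,\qquad\delta=\ell^{-11}.$$

View each draw $i$ as a directed edge $u\to v$, and write $a_i=a_{uv}$. Then $H=\omega\sum_ia_ia_i^T$ and $\mathbb EH=\rho\mathcal L$. By (A3), (A4) and (4),

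$$\|a_{uv}\|_{A^{-1}}^2\le3,\qquad\|a_{uv}\|_\Lambda^2\le7\eta,\qquad|a_{uv}^T\mathbf 1|\le\eta,\qquad\sum_uP_{uv}\le1+\eta.$$

Let $\Delta$ be the maximum degree of the sampled multigraph. Each in-degree is a sum of independent indicators with total mean at most $2\ell$. So $\mathbb P(\Delta>\ell^2)\le ne^{-\ell^2}$, even conditionally on any one draw.

For $Q\succeq0$ let $\phi(Q)=tQ(Q+tI)^{-1}$. Equivalently,

$$x^T\phi(Q)x=\min_z\ z^TQz+t\|x-z\|^2.$$

Thus $\phi$ is monotone and concave, $\phi(Q)\preceq Q$, $\phi(Q)\preceq tI$, and $\phi(cQ)\preceq c\phi(Q)$ for $c\ge1$. For invertible $Q$ we have $\phi(Q)^{-1}=Q^{-1}+TI$. Finally,

$$\big|\|z\|_\Gamma^2-\|x\|_\Gamma^2\big|\le2\sqrt{\eta T}\,\big(\|x\|_\Gamma^2+t\|x-z\|^2\big),$$

which gives

$$\phi(Q+\Gamma)\approx_t\phi(Q)+\Gamma.\tag{10}$$

We first prove a coarse lower bound on $H$. We then show that $\phi(H+\delta\mathcal L)$ concentrates, and identify its mean using a random tree.

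### B.1 A Coarse Lower Bound

**Lemma 2.** *Let $q_0=2n(8p)^{2k-1}$. With probability at least $1-q_0-O(n^{-3})$, we have $A\preceq O(\ell^{10})(H+\Gamma)$.*

*Proof.* Call a nonempty set *closed* if all draws of its nodes land inside it. Suppose exactly $j$ nodes are reachable from a given node. When their $kj$ draws are explored in order, $(k-1)j+1$ of them hit nodes already found. This has probability at most

$$\binom{kj}{j-1}(jp)^{(k-1)j+1}\le(4jp)^{(k-1)j+1}.$$

For $2\le j<\ell$, the right side is at most $(8p)^{2k-1}(4\ell^4p)^{j-2}$. So a closed set of size less than $\ell$ exists with probability at most $q_0$.

*Small components of the first draws.* Consider the graph formed by the first draw of each node. Let $Z$ be the union of its components of size less than $\ell$. We claim that, for fixed $Y_u\succeq0$ with $\sum_uY_u\preceq2I$ and $\|Y_u\|\le4\eta$,

$$\Big\|\sum_{u\in Z}Y_u\Big\|\le\frac1{20}\quad\text{w.h.p.}\tag{11}$$

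If $u\in Z$, the path of first draws from $u$ repeats a node within $\ell$ steps. Hence $\mathbb P(u\in Z)\le\ell^2\eta$.

Resampling one draw changes the membership of at most $3\ell$ nodes. The square of the change in the sum is therefore at most $12\ell\eta\sum_{u\text{ changed}}Y_u$. For fixed $u$, the probabilities that its membership changes, summed over the resampled draw, total at most $3\ell$:

- If $u\notin Z$, fix a tree on $\ell$ nodes containing $u$. Only the draws in this tree can matter.
- If $u\in Z$, the new edge must start or end in the component of $u$.

Thus $\mathcal V\preceq O(\ell^2\eta)I$, and (8) proves (11).

Let $\mathcal L_{\rm in}$ be the part of $\mathcal L$ from edges inside $Z$. Apply (11) with $Y_u=\mathrm{diag}((P_{vu})_v)$ and with $Y_u=\Lambda^{1/2}\mathcal L_u\Lambda^{1/2}$. This gives $\|\mathcal L_{\rm in}\|\le1/10$ and $\|\Lambda^{1/2}\mathcal L_{\rm in}\Lambda^{1/2}\|\le1/20$. By (4), $\mathcal L_{\rm in}\preceq A/4$. With $\mathcal L_{\rm out}=\sum_{u\notin Z}\mathcal L_u$, it follows that

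$$A\preceq\Gamma+2\mathcal L_{\rm out}+A/4.\tag{12}$$

*The second draws.* Condition on all first draws and on all draws of nodes in $Z$. Outside the exceptional events above, these edges form a graph of maximum degree at most $\ell^2$. Its components have at least $\ell$ nodes, because a component contained in $Z$ is closed.

Partition this graph into connected clusters of sizes between $\ell$ and $2\ell^3$. To do so, repeatedly remove from a rooted spanning tree a minimal descendant subtree with at least $\ell$ nodes, and merge the remainder into an adjacent cluster.

Let $J$ be the orthogonal projection onto the span of the vectors $D^{1/2}\mathbf 1_C$, over clusters $C$. Within two clusters adjacent in $G$, the values $W_u$ differ by at most a factor 2. Summing differences along paths gives

$$\|x-Jx\|^2\le O(\ell^6)\sum_i(a_i^Tx)^2=O(\ell^7)\,x^THx.$$

For every edge of $G$, we have $\|Ja_{uv}\|^2=O(1/\ell)$. Moreover, $Ja_{uv}$ is an average of vectors $\sqrt{W_u}\,b_{u'v'}$, with $u'$ and $v'$ in the clusters of $u$ and $v$. The triangle inequality along paths gives $\|Ja_{uv}\|_\Lambda=O(\ell^3\sqrt\eta)$. Hence $\|Ja_{uv}\|_{A^{-1}}^2=O(1/\ell)$.

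The second draws of nodes outside $Z$ are still independent, with their original laws. Let $Y$ be the sum of $A^{-1/2}Ja_ia_i^TJA^{-1/2}$ over these draws. Conjugate by $(\mathbb EY+I/8)^{-1/2}$ and apply (9). This shows that $\mathbb EY\preceq2Y+I/8$ w.h.p., and so

$$J\mathcal L_{\rm out}J\preceq JHJ/\omega+A/16.$$

Using $\|H\|=O(\ell^2)$ and the bound on $\|x-Jx\|^2$, we get

$$x^T\mathcal L_{\rm out}x\le2\|Jx\|_{\mathcal L_{\rm out}}^2+4\|x-Jx\|^2\le O(\ell^{10})\,x^THx+x^TAx/8.$$

Substituting into (12) proves the lemma. ∎

### B.2 Concentration

Define

$$H'=H+\delta\mathcal L,\quad M=\phi(H'),\quad\bar M=\mathbb EM,\quad M_0=\phi(\mathcal L),\quad B=M_0+\Gamma.$$

Concavity gives $\bar M\preceq3M_0$.

**Lemma 3.** *W.h.p., $\|B^{-1/2}(M-\bar M)B^{-1/2}\|=O(1/\ell)$. For each fixed $z$,*

$$\mathbb E\|(M-\bar M)z\|_{B^{-1}}^2\le O(1/\ell)\,z^TM_0z.$$

*Proof.* Let $X=B^{-1/2}MB^{-1/2}$. Let $H_i'$ be $H'$ with draw $i$ removed, and put $\mathcal G_i=(H_i'+tI)^{-1}$ and $\mathcal G=(H'+tI)^{-1}$. Note that $\mathcal G_i\preceq A^{-1}/\delta$.

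By the Sherman–Morrison formula, inserting an edge vector $a$ as draw $i$ increases $\phi(H_i')$ by a matrix $K_i(a)$ with

$$0\preceq K_i(a)\preceq\omega t^2\,\mathcal G_iaa^T\mathcal G_i.$$

We have $\mathcal G_ia=\mathcal Ga+\omega(a_i^T\mathcal G_ia)\mathcal Ga_i$ and $|a_i^T\mathcal G_ia|\le3/\delta$. Consequently,

$$\sum_i\big(K_i(a_i)+\mathbb E'K_i(a)\big)\preceq O(\delta^{-2})\,t^2\mathcal GH'\mathcal G\preceq O(\delta^{-2})M.$$

With $\vartheta=\max_{i,a}\|B^{-1/2}K_i(a)B^{-1/2}\|$, it follows that

$$\mathcal V\preceq O(\vartheta\delta^{-2})X.\tag{13}$$

Every possible value of $H'$ is at most $(3n+1)A\preceq n^3B$. So $\vartheta\le n^3$ and $\|X\|\le n^3$ always.

Now suppose $\Delta\le\ell^2$, and put $g=\mathcal G_ia$. The matrix $H_i'+tI$ is symmetric with nonpositive off-diagonal entries, and its row sums are at least $t-O(\eta\ell^2)\ge t/2$. Hence $\|g\|_1=O(T)$, and

$$\|g\|^2=g^T\mathcal Lg+g^T\mathcal Pg\le3/\delta^2+O(\eta T^2).$$

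Also, $tg=a-H_i'g$ is a combination of edge vectors $a_{uv}$ whose coefficients have absolute sum $O(\ell^2T)$. Thus $t^2\|g\|_\Lambda^2=O(\eta\ell^4T^2)$. By (10) and (4), $B^{-1}\preceq2((T+2)I+\Lambda)$. These bounds give $\vartheta=O(t/\delta^2)$.

So $\mathcal V\preceq O(\ell^{-16})X$ when $\Delta\le\ell^2$. The complementary event contributes at most $1/n$ to $(\mathbb E\|\mathcal V\|^j)^{1/j}$. Then (8) gives $m_X^2\le O(\ell^{-15})(1+m_X)$, which proves the first claim.

For the second claim, (13) bounds the left side by $O(\delta^{-2})\,\mathbb E[\vartheta\,z^TMz]$. The event $\Delta\le\ell^2$ contributes $O(\ell^{-16})z^T\bar Mz$. On its complement, use $M\preceq H'$ and condition on each draw in turn. The contribution is $O(n^5e^{-\ell^2})z^T\mathcal Lz$, which suffices because $\mathcal L\preceq3TM_0$. ∎

### B.3 A Random Walk on a Tree

Define a random rooted tree $\mathbb T$ with directed edges, in which every vertex has exactly $k$ outgoing edges. Each vertex has an independent $\mathrm{Poisson}(k)$ number of children that point to it. It also points to $k$ further children, or to $k-1$ if it already points to its parent.

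Start a walk at the root that crosses each edge, in either direction, at rate $\omega$. Let $N_s$ be its number of jumps by time $s$, and let $d_s$ be its distance from the root. The walk does not explode, since the degrees of newly visited vertices are dominated by i.i.d. variables.

**Lemma 4.** *We have $\mathbb EN_s=\rho s$, $\mathbb EN_s^3=O(1+s^3)$, and $\mathbb E|d_s-s|\le\sqrt{6s}+2$.*

*Proof.* We use stationarity and reversal, as in [1, 12]. Fix an orientation pattern of length $j$, and let $j'$ be the number of its interior vertices at which both edges point outward. The expected number of paths from the root with this pattern is $k^{j-j'}(k-1)^{j'}$. Given such a path, the subtrees hanging from it are independent, with laws determined by the number of unused outgoing edges at each path vertex. This description does not change when the two ends of the path are exchanged.

The transition kernel of the walk is symmetric. Hence the joint law of the tree, the root and the position at time $s$ is also invariant under exchanging the root and the position. In particular, the degree at time $s$ has law $k+\mathrm{Poisson}(k)$.

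The jump rate thus has mean $\rho$ and bounded third moment. This gives $\mathbb EN_s=\rho s$. By Hölder's inequality, after truncating $N_s$, we have $\frac{d}{ds}\mathbb E(N_s+1)^3\le O(1)(\mathbb E(N_s+1)^3)^{2/3}$. The third moment bound follows.

Let $F_s$ count the edges that point away from the root on the path from the root to the walker. It changes by $\pm1$ at the following rates.

| Position of the walker | Rate of $+1$ | Rate of $-1$ |
|---|---|---|
| Its parent points to it | $k\omega$ | $\omega$ |
| It points to its parent | $(k-1)\omega$ | $0$ |
| At the root | $k\omega$ | $0$ |

Away from the root, the drift is always $(k-1)\omega=1/2$. Let $U_s$ be the time spent at the root. Then $F_s-s/2-\omega U_s$ is a martingale with variance at most $3s/2$. The table also shows that $k^{-F_s}+U_s/2$ is a supermartingale, so $\mathbb EU_s\le2$. Thus

$$\mathbb E|F_s-s/2|\le\sqrt{3s/2}+1.$$

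By the exchange symmetry, $d_s-F_s$ has the same law as $F_s$. Adding the two bounds completes the proof. ∎

### B.4 The Mean

Let $\Pi$ project onto the eigenvectors of $\mathcal L$ with eigenvalue at most $t^{3/4}$.

**Lemma 5.** *For $x$ in the range of $\Pi$, we have $x^T\mathbb E\phi(H)x=(1+O(t^{1/4}))\,x^TM_0x$.*

*Proof.* Write $x=D^{1/2}\beta$ and $\mathcal E=\beta^TL\beta$. Let $\tau$ be an independent exponential time with mean $T$. Consider two experiments, each with its starting node weighted by the measure $(W_u)$.

1. Sample $\tilde G$ and run the walk with generator $-\rho D^{-1}\tilde L$ until time $\tau$. It crosses each sampled edge at a rate within a factor $1+\eta$ of $\omega$.
2. Run the walk on $\mathbb T$ until time $\tau$. Label the root with the starting node, and label each child by an independent $P$-step from its parent's label.

The *record* of an experiment consists of $\tau$, the path in $V$, and the multiset of directed edges touching visited vertices. In the second experiment, vertices are recorded by their labels. Let $\mu$ and $\mu^*$ be the resulting measures on records.

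Let $N$ be the number of jumps. Let $\Phi$ be the squared difference of $\beta$ between the ends of the path, and let $\Psi$ be the sum of its squared differences over the jumps. Then $\Phi\le N\Psi$. By reversibility,

$$x^T\mathbb E\phi(H)x=\frac t2\int\Phi\,d\mu,\qquad t\,x^T(I-\mathbb E\mathcal P^{d_\tau})x=\frac t2\int\Phi\,d\mu^*.\tag{14}$$

By stationarity and Lemma 4,

$$\int\Psi\,d\mu=\int\Psi\,d\mu^*=2\rho T\mathcal E,\qquad\int N^2\Psi\,d(\mu+\mu^*)=O(T^4\mathcal E).\tag{15}$$

For $\mu^*$, the last integral equals $2\mathcal E\,\mathbb EN^3$. For $\mu$, fix $\tilde G$ and generate the walk from a Poisson clock of rate $\Delta$. Each tick contributes $2\rho\beta^T\tilde L\beta/\Delta$ to the integral of $\Psi$, so the integral of $N^2\Psi$ is $O(\Delta^2T^3)\beta^T\tilde L\beta$. Averaging proves (15), because $\mathbb E\Delta^2=O(\ell^4)$ conditionally on any one draw.

*Comparing the measures.* Put $N_0=T^{14}$. Call a record *good* if its edges form a tree, and if $N$, $\tau$ and the number of nodes of this tree are all at most $N_0$. Fix a good record with visited set $U$, and write $P_v(U)=\sum_{u\in U}P_{vu}$.

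In the first experiment, the probability that the edges touching $U$ are exactly the recorded ones is at least

$$\prod_{u\in U}\Big(k!\prod_{u\to v}P_{uv}\Big)\prod_{v\notin U,\ v\to u}kP_{vu}\ \prod_{v\in V}(1-P_v(U))^k.$$

The last product is at least $\exp(-k|U|-O(k\eta N_0^2))$.

In the second experiment, suppose a visited vertex $u$ points to $k_u\in\{k-1,k\}$ children. It contributes the factor

$$k_u!\prod_{\text{children }v:\ u\to v}P_{uv}\ \cdot\ e^{-k}\prod_{\text{children }v:\ v\to u}kP_{uv}.$$

The combinatorial factors in the two experiments agree, since $k\,(k-1)!=k!$. Each ratio $P_{vu}/P_{uv}$ is at least $1/(1+\eta)$. The ratio of the densities of the timed path is at least $\exp(-O(\eta N_0^2))$. Thus, for some $\alpha=O(k\eta N_0^2)$, the measure $\nu=(1-\alpha)\mu^*|_{\rm good}$ lies below both $\mu$ and $\mu^*$.

*Bad records.* In $\mathbb T$, each newly visited vertex has at most $2k$ children in conditional mean. So the expected number of recorded vertices is $O(kT)$, and a size constraint fails with probability $O(kT/N_0)$.

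Now condition on the unlabelled experiment and on the two labels of one jump. By reversibility of $P$, the other labels can be generated outward from that edge. Two given vertices then share a label with probability at most $\eta$. Summing over jumps gives

$$\int\Psi\,d(\mu^*-\nu)\le O(T\mathcal E)\big(k\eta N_0^2+\sqrt{kT/N_0}\big)=O(T^{-5}\mathcal E).$$

By the equality in (15), the same bound holds for the nonnegative measure $\mu-\nu$. Cauchy–Schwarz and (15) show that $\Phi$ has integral $O(\mathcal E)$ under both $\mu-\nu$ and $\mu^*-\nu$. So the two quantities in (14) differ by $O(t\mathcal E)$.

*Evaluating the tree term.* For $0\le s\le1$ and integers $j\ge0$, we have $|(1-s)^j-e^{-sj}|\le s$. Since $\phi(s)=t(1-\mathbb Ee^{-s\tau})$, Lemma 4 gives

$$\big|t(1-\mathbb E(1-s)^{d_\tau})-\phi(s)\big|\le ts\,(1+\mathbb E|d_\tau-\tau|)=O(s\sqrt t).$$

The total error is therefore $O(\sqrt t\,\mathcal E)$. On the range of $\Pi$ we have $\mathcal E\le2t^{-1/4}x^TM_0x$, which completes the proof. ∎

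### B.5 Completing the Proof

Let $\Omega$ be the intersection of the events in Lemmas 2 and 3. Put $\epsilon'=1/\ell+q_0=O(\epsilon^2/C_0)$.

On $\Omega$ we have $H'+\Gamma\approx_{1/\ell}H+\Gamma$ and $M\preceq4B$. By (10),

$$\phi(H)\preceq M\preceq\phi(H)+O(1/\ell)B\quad\text{on }\Omega.$$

The first inequality holds everywhere. On $\Omega$, the matrix $M$ is also within $O(1/\ell)B$ of $\bar M$. Since $\mathbb P(\Omega^c)=O(\epsilon')$,

$$\mathbb E\phi(H)\preceq\bar M\preceq\mathbb E\phi(H)+O(\epsilon')B.\tag{16}$$

Next, $tI\succeq\bar M\succeq\phi(\delta\mathcal L)\succeq(1-\ell^{-4})t(I-\Pi)$. Write $x_1=\Pi x$ and $x_2=x-x_1$. Cauchy–Schwarz for the positive semidefinite matrix $\bar M-(1-\ell^{-4})t(I-\Pi)$ gives

$$|x_1^T\bar Mx_2|\le\ell^{-2}\sqrt t\,\|x_1\|_{\bar M}\|x_2\|.$$

On $x_2$, the quadratic forms of both $\bar M$ and $M_0$ equal $(1+O(\ell^{-4}))t\|x_2\|^2$. On $x_1$, use Lemma 5, (16) and $\|x_1\|_B=O(\|x\|_B)$. Together these give

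$$-O(1/\ell)M_0\preceq\bar M-M_0\preceq O(\epsilon')B.\tag{17}$$

By Lemma 3 and (10), $\phi(H+\Gamma)\approx_{\epsilon'}\phi(A)$ on $\Omega$. Inverting both sides proves (6).

We turn to (7). For a suitable constant $c$, the matrix $Q=\bar M-(1-c/\ell)M_0$ satisfies $0\preceq Q\preceq O(\epsilon')B$ and $Q\preceq3M_0$. Hence $QB^{-1}Q\preceq O(\epsilon')M_0$. With Lemma 3, this gives

$$\mathbb E\|(M-M_0)z\|_{B^{-1}}^2\le O(\epsilon')\,z^TM_0z\quad\text{for each fixed }z.\tag{18}$$

For any $Q\succeq 0$, let $v(Q)=\min_z\|x-z\|_\Gamma^2+z^TQz\le x^TQx$. The minimum is attained at $z_Q$. By strong convexity, $Q\preceq Q'$ implies $\|z_Q-z_{Q'}\|_\Gamma^2\le v(Q')-v(Q)$. We compare the minimizers along the chain $H,H',M,M_0,\mathcal L$.

- **$H$ and $H'$.** We have $\|z_H-x\|_{H+\Gamma}^2\le x^THx$. So on $\Omega$, Lemma 2 gives
$$v(H')-v(H)\le\delta\|z_H\|_{\mathcal L}^2\le2\delta\,x^T\mathcal Lx+O(1/\ell)\,x^THx.$$
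- **$H'$ and $M$, and $M_0$ and $\mathcal L$.** The variational formula for $\phi$ gives $v(Q)\le(1+\eta T)v(\phi(Q))$. These two steps cost at most $\eta T\,x^T(H'+\mathcal L)x$.
- **$M$ and $M_0$.** Here $z_M-z_{M_0}=-(M+\Gamma)^{-1}(M-M_0)z_{M_0}$, and $M+\Gamma\succeq B/2$ on $\Omega$. Apply (18), noting that $\|z_{M_0}\|_{M_0}^2\le x^T\mathcal Lx$.

Taking expectations, each step costs $O(\epsilon')x^T\mathcal Lx$. This proves (7) for large $C_0$. ∎

## C PROOF OF THEOREM 2

Let $\xi_u=1\{u\text{ is a hub}\}/\pi_u\le r$ and $\Xi=\mathrm{diag}(\xi_u)$. If $\xi_u$ is not deterministic, then $c_u\le r$. The graph on the hubs with weights $w'$ has normalized Laplacian

$$\mathcal L_\xi=\sum_{(u,v)\in E}\xi_u\xi_vw_{uv}b_{uv}b_{uv}^T=\Xi\mathcal M,\qquad\mathcal M=\mathrm{diag}(P\xi)-\mathcal P\Xi.$$

Both $\mathcal L_\xi$ and $\mathcal M$ have mean $\mathcal L$. Put $A_\xi=\mathcal L_\xi+\Xi\Gamma$, whose inverse is taken on the hubs.

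Let $\zeta=\ell^{-3}$. In this section, $\Pi$ projects onto the eigenvectors of $A$ with eigenvalue outside $(1-\zeta,1+\zeta)$, and $U=\Pi A^{-1/2}$. Then $U^2\preceq\Lambda/\zeta^2$. By (4),

$$\sum_vw_{uv}\|Ub_{uv}\|^2\le\eta_1:=3r\eta/\zeta^2\quad\text{whenever }\xi_u\text{ is random}.\tag{19}$$

### C.1 Sampling the Hubs

We claim that, w.h.p.,

$$\|P\xi-\mathbf 1\|_\infty\le\zeta,\qquad\|U(A_\xi-A)U\|\le\zeta,\qquad\|(\mathcal M-\mathcal L)U\|\le\zeta,\tag{20}$$

$$\|A^{-1/2}(\Xi-I)\Gamma A^{-1/2}\|\le\ell^{-6}.\tag{21}$$

The first bound in (20) follows from Hoeffding's inequality, since $\sum_vP_{uv}^2\le\eta$.

For the second, resampling $\xi_u$ changes $UA_\xi U$ by plus or minus a matrix between $0$ and $r^2Y_u$, where

$$Y_u=U\Big(\sum_vw_{uv}b_{uv}b_{uv}^T+\Gamma_{uu}e_ue_u^T\Big)U.$$

We have $\sum_uY_u\preceq2I$. When $\xi_u$ is random, $\|Y_u\|\le2\eta_1$ by (19) and (5). So $\mathcal V\preceq O(r^4\eta_1)I=O(\ell^{-9})I$, and (8) applies.

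For the third, write $(\mathcal M-\mathcal L)U=\sum_v(\xi_v-1)F_v$, summing over $v$ with $\xi_v$ random. Row $u$ of $F_v$ is $w_{uv}W_u^{-1/2}b_{uv}^TU$. By (A1), $\sum_vF_v^TF_v\preceq2\eta I$. By Cauchy–Schwarz and (19), $\|F_v^Ty\|^2\le\eta_1\sum_uP_{uv}y_u^2$, so $\sum_vF_vF_v^T\preceq\eta_1I$. Now apply (8) to the symmetric dilation.

For (21), the bound (5) gives $\mathcal V\preceq O(r^2\eta)I$, and (8) applies again.

Given $z\in\mathbb R^V$, write $z=z_1+z_2$, where $z_1$ minimizes $\|z-z_1\|_\Xi$ over the range of $\Pi$. Then $\Pi\Xi z_2=0$. Using (20) and $\mathcal P=I-A+\Gamma$, we obtain

$$z_1^TA_\xi z_1=(1\pm\zeta)\|z_1\|_A^2,$$

$$|z_2^TA_\xi z_1|=|(\Xi z_2)^T(\mathcal M-\mathcal L)z_1|\le\zeta\sqrt r\,\|z_2\|_\Xi\|z_1\|_A,$$

$$z_2^TA_\xi z_2=z_2^T\Xi(\mathrm{diag}(P\xi)+\Gamma)z_2-(\Xi z_2)^T\mathcal P\,\Xi z_2=(1+O(r\zeta))\|z_2\|_\Xi^2.$$

Hence $z^TA_\xi z=(1+O(1/\ell))(\|z_1\|_A^2+\|z_2\|_\Xi^2)$.

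For $y$ supported on the hubs, maximize $2y^Tz-z^TA_\xi z$. Restricting $z$ to the range of $\Pi$ gives a lower bound, and the decomposition gives an upper bound:

$$(1-\zeta)\|Uy\|^2\le y^TA_\xi^{-1}y\le(1+O(1/\ell))\Big(\|Uy\|^2+\sum_u\pi_uy_u^2\Big).\tag{22}$$

Note also that $0\le y^TA^{-1}y-\|Uy\|^2\le2\|y\|^2$.

### C.2 Sampling the Edges and Attaching the Leaves

Condition on the hubs. By (22) and (4), every edge between hubs satisfies $b_{uv}^TA_\xi^{-1}b_{uv}\le3(\pi_u/W_u+\pi_v/W_v)$. Let $H_0$ be the normalized Laplacian of the edges kept in step 2. After conjugation by $A_\xi^{-1/2}$, each random summand of $H_0$ has norm at most $3/\ell$. So (9) gives, w.h.p.,

$$H_0+\Xi\Gamma\approx_{\epsilon''}A_\xi,\qquad\epsilon''=\sqrt{(\log n)/\ell}\le\epsilon/\sqrt{C_0}.$$

Since $\sum_uc_u=2n$, there are at most $4n/r$ hubs w.h.p. The conditional mean of the number of kept edges is at most $\ell\sum_{u\text{ hub}}(P\xi)_u\le8n/\ell$. By a Chernoff bound, $\tilde G$ has at most $n+16n/\ell\le(1+\epsilon)n$ edges w.h.p.

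Call the other nodes *leaves*. A leaf satisfies $\sum_vP_{uv}W_u/W_v\le c_u\le r$. So its neighbors with $W_v\ge W_u/(2r)$ carry at least half of the distribution $P_{u\cdot}$. By Hoeffding's inequality, w.h.p. the hubs among them carry mass at least $1/(4r)$, for every leaf.

Let $a_u=a_{uv}$, where $v$ is the hub chosen by the leaf $u$. Conditionally on such hubs,

$$\sum_{u\text{ leaf}}\mathbb E\,a_ua_u^T\preceq8r\mathcal L,\qquad\|a_u\|_{A^{-1}}^2=O(r).\tag{23}$$

By (9), $\sum_ua_ua_u^T\preceq O(\ell^3)A$ w.h.p. Let $\Omega$ be the intersection of all the events in this proof.

We have $H=H_0+\sum_ua_ua_u^T$. For any $y$, the vector $y'=y-\sum_{u\text{ leaf}}y_ua_u$ is supported on the hubs. Eliminating the leaves gives

$$y^T(H+\Xi\Gamma)^{-1}y=y'^T(H_0+\Xi\Gamma)^{-1}y'+\sum_{u\text{ leaf}}y_u^2.\tag{24}$$

On $\Omega$, $\|y-y'\|_{A^{-1}}^2=O(\ell^3)\|y\|^2$. Since $A\preceq3I$, also $\|y'\|^2=O(\ell^3)\|y\|^2$. Combining these bounds with (22) and (24),

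$$\big|y^T((H+\Xi\Gamma)^{-1}-A^{-1})y\big|\le O(\epsilon'')\,y^TA^{-1}y+O(\ell^4)\|y\|^2.$$

In particular $A\preceq O(\ell^4)(H+\Xi\Gamma)$. Then (21) gives $H+\Gamma\approx_{1/\ell}H+\Xi\Gamma$, and (6) follows.

### C.3 A Fixed Signal

Put $x_0=z_{\mathcal L}$ and $\mathcal E=x^T\mathcal Lx$. Then $\|x_0\|_{\mathcal L}^2+\|x-x_0\|_\Gamma^2\le\mathcal E$. Also $\mathcal Lx_0=\Gamma(x-x_0)$, so $\|\mathcal Lx_0\|^2\le\eta\mathcal E$.

Take the trial vector $z=x_0-\sum_{u\text{ leaf}}(a_u^Tx_0)e_u$. It agrees with $x_0$ on the hubs, and $a_u^Tz=0$ for every leaf. Thus

$$(H+\Gamma)(z-z_H)=(H_0-\mathcal L_\xi)x_0+(\mathcal L_\xi-\mathcal L)x_0+\Gamma(z-x_0).$$

We bound the expected squared $(H+\Gamma)^{-1}$ norm of each term on $\Omega$.

The first term is supported on the hubs, so by (24) we may use the $A_\xi^{-1}$ norm. Its conditional mean square is at most $(3/\ell)\,x_0^T\mathcal L_\xi x_0$. It therefore contributes $O(\mathcal E/\ell)$.

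For the second term, $(H+\Gamma)^{-1}\preceq O(\ell^4)(2I+\Lambda)$ on $\Omega$. Independence gives $\mathbb E\|\mathcal Mx_0\|^2\le\|\mathcal Lx_0\|^2+2r\eta\mathcal E$. Hence $\mathbb E\|(\mathcal L_\xi-\mathcal L)x_0\|^2=O(r^3\eta\mathcal E)$. The scalar Efron–Stein inequality, Cauchy–Schwarz and (4) give

$$\mathbb E\|(\mathcal L_\xi-\mathcal L)x_0\|_\Lambda^2\le r^4\sum_{u:\,c_u\le r}3\eta c_u\sum_vw_{uv}(b_{uv}^Tx_0)^2=O(r^5\eta\mathcal E).$$

So this term also contributes $O(\mathcal E/\ell)$.

The squared norm of the third term is at most $\|z-x_0\|_\Gamma^2$. By (23), its expectation on $\Omega$ is at most $8r\eta\mathcal E$.

Finally, $\|z_H-x_0\|_\Gamma\le\|z_H-z\|_{H+\Gamma}+\|z-x_0\|_\Gamma$, which proves (7). ∎

## D PROOFS OF THE STABILITY BOUNDS

### D.1 Proof of Theorem 3

Given $\tilde G$, the mean of $\|\hat\theta-\hat\beta\|^2$ is $\|(\tilde S-S)\beta^*\|^2+\sigma^2\|\tilde S-S\|_F^2$. The first term is controlled by (3).

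For the second, put $Q=S+T(\lambda D)^{-1}$. By (2), on $\Omega$ we can write $\tilde S-S=\epsilon Q^{1/2}ZQ^{1/2}$ with $Z$ symmetric and $\|Z\|\le1$. Hence

$$\|\tilde S-S\|_F^2=\epsilon^2\,\mathrm{tr}(QZQZ)\le\epsilon^2\|Q\|_F^2\le2\epsilon^2(\mathrm{tr}\,S^2+h).$$

This proves the first claim. The risk of $\hat\beta$ is at least $\sigma^2\,\mathrm{tr}\,S^2$, so the second claim follows from Markov's inequality and the triangle inequality in $L^2$. ∎

### D.2 Proof of Theorem 4

Neither sampler depends on $\lambda$, and (A2) and (A3) hold for all large $\lambda$. By the reverse Fatou lemma, with the stated probability, (2) holds for infinitely many integers $\lambda$. Multiply (2) by $\lambda$ and pass to the limit along these integers. For $x\perp\mathbf 1$, the quantity $\lambda x^T\tilde Sx$ stays bounded, so $\tilde G$ is connected. The limit is part (a).

For (b), let $K=L^+$ and $\tilde K=(\rho\tilde L)^+$. The optimality conditions are

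$$s:=\lambda L\hat\beta=-\tfrac12\nabla f(\hat\beta),\qquad\tilde s:=\lambda\rho\tilde L\hat\theta=-\tfrac12\nabla f(\hat\theta).$$

With $g=s-\tilde s\perp\mathbf 1$, they imply

$$\kappa:=\lambda\langle g,\hat\theta-\hat\beta\rangle+g^T\tilde Kg=g^T(\tilde K-K)s.$$

Co-coercivity of $\nabla f$ gives $\langle g,\hat\theta-\hat\beta\rangle\ge\|g\|^2$. Using (a) and $\lambda\ge\lambda_0$,

$$(1-\epsilon)\|g\|_{K+\lambda_0I}^2\le\kappa\le\epsilon\,\|g\|_{K+\lambda_0I}\|s\|_{K+\lambda_0I}.$$

Thus $\kappa\le2\epsilon^2(\lambda^2\hat\beta^TL\hat\beta+\lambda_0\|s\|^2)$. The left side of (b) is at most $2\kappa/\lambda$, which gives the claim. ∎
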